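\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{{\mathrm{F}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\PLSE}{\texttt{P-LSE}}

\title{Locally Optimal Rank Adaptive Inference at Every Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

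\begin{document}
\maketitle

\begin{abstract}
We determine how accurately an individual matrix $A\in\RR^{m\times p}$ can be learned in Gaussian multivariate regression with an arbitrary full-rank design. The benchmark is an algorithm that is told the rank of $A$, each singular value up to a constant factor, and $A$ itself up to a constant multiple of the target accuracy $\varepsilon$. We construct one closed-form estimator, told none of this, whose Frobenius error is $O(\varepsilon)$ whenever such an algorithm can achieve error $\varepsilon$. The guarantee is non-asymptotic and holds at every $A$, with no condition on rank, signal strength or spectral gaps. Its constants are universal when $p\lesssim m$. For wider matrices they grow at most like the square root of the logarithm of the condition number of the design. The optimal error depends on how the singular vectors of $A$ are aligned with the design, and our estimator attains it by giving each eigendirection of the design its own effective rank. Singular value shrinkage of the least squares estimator, reduced-rank regression and nuclear norm penalization can all miss the optimal squared error by a factor of the order of the dimension, even with oracle tuning. Finally, no estimator has such a guarantee if the noise covariance is also arbitrary.
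\end{abstract}

\section{INTRODUCTION}

Consider learning a matrix $A\in\RR^{m\times p}$ from $n$ noisy values of $Ax_1,\dots,Ax_n$. \citet{zheng} asked for the fundamental limits of rank-adaptive algorithms on a given instance, for an algorithm that reaches them, and for the way the best effective rank varies with the matrix and the covariates. Their lower and upper bounds agree for well-conditioned covariates and leave a gap otherwise. Both bounds see $A$ only through its singular values. Their experiments, however, show that the error also changes with the alignment between the singular vectors of $A$ and those of the design.

Alignment can change the order of the error. Suppose that one column of $A$ is poorly measured and the others are measured very well. If the first column is a bounded combination of a few others, those reveal the subspace in which it lies, and only a few of its $m$ coordinates remain to be estimated. A matrix with the same singular values but another orientation may offer no such help. An answer for the individual instance must therefore go beyond the spectrum of $A$. We give such an answer, in three parts.

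\emph{1. Local lower bounds.} Let $\cC(A,\rho)$ consist of the matrices within Frobenius distance $\rho$ of $A$ whose singular values lie between $1/2$ and $3/2$ times those of $A$. They all have the rank of $A$. We identify a quantity
\[
\Err(A,\rho)=\Phi(A)+\sup_B\Psi(B),
\]
where $\Phi$ and $\Psi$ are explicit and $B$ ranges over nearby matrices with the singular values of $A$. Accuracy $\varepsilon$ on $\cC(A,\rho+13\varepsilon)$ is possible only if $\Err(A,\rho)\lesssim\varepsilon^2$ (Theorem~\ref{thm:lower}).

\emph{2. One estimator attains these bounds at every matrix.} We introduce the rank-profile least squares estimator (\PLSE), which needs only a few spectral decompositions. For $p\lesssim m$, our main result (Theorem~\ref{thm:main}) reads as follows, with $C$ a universal constant.
\begin{quote}
\emph{If any algorithm, even one designed for $A$, has error at most $\varepsilon$ with probability $1-\delta$ throughout $\cC(A,C\varepsilon)$, then \PLSE\ has error at most $C\varepsilon$ with probability $1-\delta$ at $A$.}
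\end{quote}
Here $\delta$ is any number in $[e^{-2m},1/4]$. For $p\gg m$, the constant is multiplied by at most $\sqrt{2+\log_2\kappa}$, where $\kappa$ is the condition number of the design. Against algorithms that know $A$ up to a small relative perturbation, this loss does not occur for any shape.

\emph{3. Two negative results.} On one explicit $d\times d$ instance, \PLSE\ has squared error $O(1)$, while the three standard families of low-rank estimators have squared error at least of order $d$ for all values of their tuning parameters (Proposition~\ref{prop:sep}). We also show that the main theorem cannot be extended to arbitrary noise covariances, already for $2\times2$ matrices (Proposition~\ref{prop:imp}).

\paragraph{Notation.} We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Minimum and maximum are $\wedge$ and $\vee$, and $[d]=\{1,\dots,d\}$. The Frobenius and operator norms are $\|\cdot\|_\F$ and $\|\cdot\|_2$. Singular values $s_1(M)\ge s_2(M)\ge\cdots$ are padded with zeros. For symmetric $M$, the matrix $M_+$ is obtained by setting the negative eigenvalues to zero. The $e_j$ are the coordinate vectors. All projectors are orthogonal.

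\section{PRELIMINARIES}\label{sec:prelim}

{\bf Model and objective.} We observe $y_t=Ax_t+\eta_t$ for $t\in[n]$. The $\eta_t$ are i.i.d.\ $\mathcal N(0,\sigma^2I_m)$ with $\sigma$ known. The covariates are deterministic, and $\hat\Sigma=\frac1n\sum_tx_tx_t^\top$ is invertible. Random covariates are treated in Remark~\ref{rem:random}. The least squares estimator (LSE) is a sufficient statistic and can be written
\[
\bar A=A+G\,\Omega^{1/2},\qquad \Omega:=\sigma^2(n\hat\Sigma)^{-1},
\]
where $G$ is an $m\times p$ standard Gaussian matrix. We work in an eigenbasis of $\hat\Sigma$, so that $\Omega=\diag(\omega_1,\dots,\omega_p)$ with $\omega_1\ge\dots\ge\omega_p>0$. Set
\[
T_i:=\sum_{j>i}\omega_j,\qquad \kappa:=\frac{\omega_1}{\omega_p},\qquad \ell:=\log\frac1\delta,\qquad \Lambda:=1\vee\Big(\frac pm\wedge(2+\log_2\kappa)\Big).
\]
In particular $T_i=0$ for $i\ge p$, and $\Lambda=1$ for $p\le m$. A possibly randomized algorithm $\hat A$ is \emph{$(\varepsilon,\delta)$-PAC on} a set of matrices if $\PP_B(\|\hat A-B\|_\F\le\varepsilon)\ge1-\delta$ for every $B$ in that set. Throughout, $\varepsilon>0$ and $0<\delta\le1/4$.

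\section{RELATED WORK}

{\bf Fundamental limits.} Minimax rates over low-rank classes are known under isometry conditions on the design \citep{rohde,candes}. \citet{wu} give lower bounds for the prediction risk that are sensitive to the spectrum of the target. The closest work is \citet{zheng}, from which we take the requirement that an algorithm be PAC on a neighborhood of radius $O(\varepsilon)$; see also \citet{jedra}, and \citet{cailow} for a related non-asymptotic local benchmark. Their neighborhoods add perturbations along the least excited directions, whatever the singular vectors of $A$. This can double the rank, and it hides the effect of alignment. Alignment does appear in the asymptotic covariance of reduced-rank regression \citep{anderson99}, for a fixed matrix of known rank as $n\to\infty$. Our results can be read as a finite-sample counterpart, up to constants, which covers unknown rank and arbitrarily weak singular values.

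{\bf Algorithms and their guarantees.} The finite-sample bounds for nuclear norm penalization \citep{negahban}, rank selection \citep{bunea} and the thresholded LSE \citep{zheng} involve the extreme eigenvalues of $\hat\Sigma$. For $m>p+1$, \citet[Corollary 3.1]{matsuda} bounds the risk of the estimator of \citet{efron} by $\Psi(A)+2(p+1)\Tr\,\Omega$ in our notation. This bound sees alignment, but its second term has the order of the LSE risk when $p\asymp m$. Shrinkage under heteroskedastic noise has been analyzed in fixed-rank asymptotics \citep{leeb}. For rank one and i.i.d.\ priors, \citet{zhang} show that whitening followed by shrinkage is not Bayes optimal. Using well-measured tasks to learn a subspace for another task is the principle of representation learning \citep{tripuraneni}. Sharp subspace rates for known rank and equal sample sizes are given by \citet{cck}. We know of no earlier estimator that is locally optimal at every matrix under an arbitrary design.

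\section{INSTANCE-SPECIFIC LOWER BOUNDS}\label{sec:lb}

The proofs for this section are in Appendix~\ref{app:lb}.

\subsection{Neighborhoods and local complexity}

\begin{definition}[Neighborhoods]
For $\rho\ge0$ and $\gamma\in(0,1/2]$, let
\begin{align*}
\cS(A,\rho)&:=\{B:\ \|B-A\|_\F\le\rho,\ \ s_i(B)=s_i(A)\text{ for all }i\},\\
\cC(A,\rho)&:=\{B:\ \|B-A\|_\F\le\rho,\ \ |s_i(B)-s_i(A)|\le\tfrac12s_i(A)\text{ for all }i\},\\
\cD(A,\gamma)&:=\{(I+L)A(I+R):\ \|L\|_2\le\gamma,\ \|R\|_2\le\gamma\}.
\end{align*}
\end{definition}

Competing algorithms are required to be PAC on $\cC$ or on $\cD$. Some slack in the singular values is needed: for $m=p=1$ and small $\rho$, the set $\cS(A,\rho)$ is a single point.

\begin{definition}[Local complexity]
With $s_i=s_i(A)$, define
\[
\phi_j(A):=\max_{i\ge j}\big\{s_i^2\wedge(i\omega_j+T_i)\big\},\qquad
\xi(A):=\max_{j\in[p]}\Big\{\Big(\sum_{i\le j}s_i^2\Big)\wedge\ell\omega_j\Big\},
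\]
and $\Phi(A):=\sum_{j\in[p]}\phi_j(A)+\xi(A)$. Define further
\begin{equation}\label{eq:psi}
\Psi(B):=\min_{R\in\RR^{p\times p}}\Big\{\|B(I-R)\|_\F^2+m\|\Omega^{1/2}R\|_\F^2\Big\}
=\Tr\Big[B^\top\big(I+\tfrac1mB\Omega^{-1}B^\top\big)^{-1}B\Big],
\end{equation}
and
\[
\Err(A,\rho):=\Phi(A)+\sup_{B\in\cS(A,\rho)}\Psi(B).
\]
\end{definition}

The second expression in \eqref{eq:psi} is the value of a ridge regression. The term $\Phi$ is the cost of learning the right singular vectors, and depends only on the spectrum. The term $\Psi$ is the cost of learning the left singular vectors, and depends on alignment. Three cases help to read the definition.

\begin{itemize}
\item If $\Omega=\omega I$, then $\Err(A,\rho)\asymp\sum_i\big(s_i^2\wedge(m+p)\omega\big)+\|A\|_\F^2\wedge\ell\omega$, the familiar rate.
\item Fix $\hat\Sigma$ and a rank-$r$ matrix $A$ with right singular vectors $V\in\RR^{p\times r}$, and let $n\to\infty$. Eventually $\Phi(A)=r\Tr\,\Omega+\ell\omega_1$, and $\Psi(A)\sim m\Tr[(V^\top\Omega^{-1}V)^{-1}]$. For fixed $\delta$, the sum has the order of the classical asymptotic risk $r\Tr\,\Omega+(m-r)\Tr[(V^\top\Omega^{-1}V)^{-1}]$.
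\item In finite samples the supremum matters. Let $\Omega=\diag(1,\tau)$ and $A=u\,(\sqrt m,\ t)$ with $\|u\|=1$ and $m\sqrt\tau\ll t\ll1$. Then $\Psi(A)\ll1$. Yet $B=u\,(\sqrt{m+t^2},\ 0)$ is at distance about $t$ from $A$ and has $\Psi(B)\approx m/2$.
\end{itemize}

\subsection{Lower bounds}

\begin{lemma}\label{lem:lower}
Let $B\in\RR^{m\times p}$ and $\gamma\in(0,1/2]$.
\begin{itemize}
\item[(i)] If an algorithm is $(\varepsilon,\delta)$-PAC on $\{B+LB:\|L\|_2\le\gamma,\ \|LB\|_\F\le13\varepsilon\}$, then $\gamma^2\Psi(B)\lesssim\varepsilon^2$.
\item[(ii)] If an algorithm is $(\varepsilon,\delta)$-PAC on $\{B+BR:\|R\|_2\le\gamma,\ \|BR\|_\F\le13\varepsilon\}$, then $\gamma^2\Phi(B)\lesssim\varepsilon^2$.
\end{itemize}
\end{lemma}

For $B\in\cS(A,\rho)$ and $\gamma=1/2$, both sets lie in $\cC(A,\rho+13\varepsilon)$. This gives the following theorem.

\begin{theorem}\label{thm:lower}
There is a universal constant $C_1\ge1$ such that, for every $A$ and $\rho\ge0$, the existence of an $(\varepsilon,\delta)$-PAC algorithm on $\cC(A,\rho+13\varepsilon)$ implies
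\[
\Err(A,\rho)\le C_1\varepsilon^2.
\]
\end{theorem}

For fixed $\hat\Sigma$, the left side is non-increasing in $n$. The first $n$ at which the inequality holds is thus a lower bound on the sample complexity.

\section{MATRIX DENOISING WITHOUT INFLATING THE SPECTRUM}\label{sec:den}

Our algorithm starts from a pilot estimate with two properties. Its singular values are dominated by those of the signal, one by one. Its error in each input direction is dominated by the noise level in that direction. Thresholding the LSE is designed for the first property, and thresholding the whitened LSE for the second. The following filter has both. The proofs for this section are in Appendix~\ref{app:den}.

\begin{lemma}\label{lem:pilot}
Let $Y=B+Z$ and $H\succ0$ with $2Z^\top Z\preceq H$. Define
\[
Y(H):=Y(S+H)^{-1}S,\qquad S:=(Y^\top Y-H)_+ .
\]
Then $s_i(Y(H))\le\sqrt2\,s_i(B)$ for all $i$, and $W:=B-Y(H)$ satisfies $W^\top W\preceq3H$.
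\end{lemma}

This is an empirical Bayes filter in the manner of \citet{efron}, with the positive part taken without whitening. The link between the inertia of $Y^\top Y-H$ and low-rank approximation is classical \citep{veen}.

{\bf From errors to hard instances.} We will show that a large error of our estimator produces a hard matrix near $A$. Hardness is certified by a matrix $N$ that is dominated both by the signal and by the noise. Writing $N=N(I-R)+NR$ and using \eqref{eq:psi} gives, for any $c>0$,
\begin{equation}\label{eq:witness}
N^\top N\preceq cB^\top B\ \text{ and }\ N^\top N\preceq c\,m\Omega\quad\Longrightarrow\quad\|N\|_\F^2\le2c\,\Psi(B).
\end{equation}
Our certificates will be dominated by the signal only up to a remainder $E$. Subtracting $E$ from the signal could raise its rank. The next lemma makes room for $E$ by removing some singular values of the signal.

\begin{lemma}[Exchange]\label{lem:exchange}
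Let $B\in\RR^{m\times p}$, let $\cI=\{i_1<\dots<i_q\}\subset[m]$, and let $Q$ be a projector of rank $q$. Suppose $QB=N+E$ with $E=QE$ and $s_a(E)\le\sqrt2\,s_{i_a}(B)$ for $a\in[q]$. Then there are a matrix $B_0$ and a projector $Q_0$ such that
\begin{gather*}
\|B_0-B\|_\F^2\le4\sum_{i\in\cI}s_i^2(B),\qquad s_i(B_0)\le\sqrt2\,s_i(B)\ \text{ for all }i,\\
N^\top Q_0N\preceq10\,B_0^\top B_0,\qquad \|N\|_\F^2\le2\|Q_0N\|_\F^2 .
\end{gather*}
\end{lemma}

\section{THE RANK-PROFILE LEAST SQUARES ESTIMATOR}\label{sec:plse}

The proofs not given in this section are in Appendix~\ref{app:plse}.

\subsection{The algorithm}

\PLSE\ takes $\bar A$, $\Omega$ and $\delta$ as inputs and has five steps.

\begin{enumerate}
\item \emph{Split.} Draw two independent copies $Z',Z''$ of $G\Omega^{1/2}$, and set
\[
Y_1=\bar A+\sqrt2Z',\qquad Y_2,Y_3=\bar A-Z'/\sqrt2\pm\sqrt{3/2}\,Z''.
\]
The matrices $Z_a:=Y_a-A$ are independent copies of $\sqrt3\,G\Omega^{1/2}$.

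\item \emph{Compress.} Group the columns $j>m$ by the value of $\lfloor\log_2(\omega_1/\omega_j)\rfloor$. Call a group large if it has more than $m$ elements. Let $P$ be the block-diagonal projector that acts on each large group by projecting onto the row space of the corresponding block of $Y_1$, and is the identity on all other coordinates. If $p\le2m$, then $P=I$.

\item \emph{Compute the pilot.} Let
\[
\tilde A:=(Y_2P)(H),\qquad H:=338\,\diag\big(m\omega_j+(m\Lambda\omega_j\wedge T_m)\big)_{j\in[p]} .
\]
Write $\tilde s_i=s_i(\tilde A)$. Let $\tilde u_1,\dots,\tilde u_m$ be a corresponding orthonormal basis of left singular vectors, and $\Pi_k$ the projector onto the first $k$ of them.

\item \emph{Choose the rank profile.} With the convention $\max\emptyset=0$, let
\[
J:=\max\Big\{j\in[p]:\sum_{i\le j}\tilde s_i^2\le\ell\omega_j\Big\},\qquad
k_j:=\begin{cases}0,&j\le J,\\ \max\{i\in[m]:\tilde s_i^2>i\omega_j+T_i\},&j>J.\end{cases}
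\]

\item \emph{Project.} Return the matrix $\hat A$ whose $j$-th column is $\Pi_{k_j}Y_3e_j$.
\end{enumerate}

Splitting by added noise, followed by projection on an independently estimated subspace, is a standard device \citep[see, e.g.,][]{cmw}. The effective rank is here a profile $k_1\le\dots\le k_p$. A better excited direction is allowed more singular vectors.

\subsection{Performance guarantees}

\begin{theorem}\label{thm:upper}
There is a universal constant $C_0$ with the following property. Let $e^{-2m}\le\delta\le1/4$ and $A\in\RR^{m\times p}$. With probability at least $1-\delta$, \PLSE\ satisfies all of the following.
\begin{itemize}
\item[(i)] $\|\hat A-A\|_\F\lesssim\varepsilon$ for every $\varepsilon$ such that $\Lambda\,\Err(A,C_0\varepsilon)\le\varepsilon^2$.
\item[(ii)] $\displaystyle\|\hat A-A\|_\F^2\lesssim\min_{R}\Big\{\|A(I-R)\|_\F^2+m\|\Omega^{1/2}R\|_\F^2+(1+\|R\|_2^2)\,\Phi(A)\Big\}$.
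\item[(iii)] $\displaystyle\|\hat A-A\|_\F^2\lesssim\gamma^{-2}\Phi(A)+\sup_{\|R\|_2\le\gamma}\Psi\big(A(I+R)\big)$ for every $\gamma\in(0,1/2]$.
\end{itemize}
\end{theorem}

Part (i) is the converse of Theorem~\ref{thm:lower}. Part (ii) is convenient for computations. For example, taking for $R$ the projector onto the top $k$ right singular vectors of $A$ gives
\[
\|\hat A-A\|_\F^2\lesssim\min_k\Big(\sigma^2\,\frac{k(m+p)+\ell}{n\lambda_{\min}(\hat\Sigma)}+\sum_{i>k}s_i^2(A)\Big),
\]
which recovers the guarantee of \citet{zheng} in our range of $\delta$. Oblique choices of $R$ express noisy columns through clean ones and can give far smaller bounds.

\begin{theorem}[Local optimality at every matrix]\label{thm:main}
There is a universal constant $C$ such that the following holds for all $m,p$, all designs with $\hat\Sigma\succ0$, all $A\in\RR^{m\times p}$, all $\varepsilon>0$ and all $\delta\in[e^{-2m},1/4]$.
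\begin{itemize}
\item[(i)] If some algorithm is $(\varepsilon,\delta)$-PAC on $\cC(A,C\sqrt\Lambda\,\varepsilon)$, then \PLSE\ satisfies
\[
\PP_A\big(\|\hat A-A\|_\F\le C\sqrt\Lambda\,\varepsilon\big)\ge1-\delta .
\]
\item[(ii)] If some algorithm is $(\varepsilon,\delta)$-PAC on $\cD(A,\gamma)$, where $\gamma\in(0,1/2]$, then \PLSE\ satisfies
\[
\PP_A\big(\|\hat A-A\|_\F\le C\varepsilon/\gamma^2\big)\ge1-\delta .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $\varepsilon'=\sqrt{C_1\Lambda}\,\varepsilon$. If $C\ge C_0\sqrt{C_1}+13$, then Theorem~\ref{thm:lower} applies with $\rho=C_0\varepsilon'$ and gives $\Lambda\,\Err(A,C_0\varepsilon')\le\varepsilon'^2$. Apply Theorem~\ref{thm:upper}(i) with $\varepsilon'$.

(ii) Lemma~\ref{lem:lower} gives $\Phi(A)\lesssim\varepsilon^2/\gamma^2$, and $\Psi(A(I+R))\lesssim\varepsilon^2/\gamma^2$ whenever $\|R\|_2\le\gamma$. Apply Theorem~\ref{thm:upper}(iii).
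\end{proof}

The competing algorithm may depend on $A$, $\varepsilon$ and $\gamma$. \PLSE\ depends on none of them.

\begin{remark}[Random covariates]\label{rem:random}
Let the covariates be independent of the noise, with a law that does not depend on $A$. Suppose that $\delta\le1/8$ and that $\mathcal E=\{\Sigma/2\preceq\hat\Sigma\preceq2\Sigma\}$ has probability at least $1-\delta$ for some $\Sigma\succ0$. For i.i.d.\ $\mathcal N(0,\Sigma)$ covariates, this holds once $n$ exceeds a universal multiple of $p+\ell$. An $(\varepsilon,\delta)$-PAC algorithm remains $(\varepsilon,2\delta)$-PAC conditionally on $\mathcal E$. Any two designs in $\mathcal E$ satisfy $\Omega'\succeq\Omega/4$. So, for each $\Omega$ arising in $\mathcal E$, the conditional experiment can be simulated from the fixed-design one with matrix $\Omega/4$, by drawing a design and adding noise. Replacing $(\Omega,\delta)$ by $(\Omega/4,2\delta)$ changes $\Phi$ and $\Psi$ by constant factors. Hence Theorem~\ref{thm:main} holds for random covariates, with $\kappa$ the condition number of $\Sigma$ and with $1-2\delta$ in the conclusions.
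\end{remark}

\section{TWO NEGATIVE RESULTS}\label{sec:neg}

The proofs for this section are in Appendix~\ref{app:neg}.

{\bf On the need for a new estimator.} Take $m=p=d$ and
\begin{equation}\label{eq:example}
\Omega=\diag(1,\tau,\dots,\tau),\qquad A=\sqrt d\,e_1(e_1+e_2)^\top+\sum_{j=3}^d\Big(2-\frac jd\Big)e_je_j^\top .
\end{equation}

\begin{proposition}\label{prop:sep}
In \eqref{eq:example}, let $d$ be large enough and $\tau$ small enough given $d$. For $\delta\in[e^{-2d},1/4]$, the squared error of \PLSE\ is $\lesssim\log(1/\delta)$ with probability at least $1-\delta$. With probability at least $0.9$, all of the following simultaneously have squared error $\gtrsim d$:
\begin{itemize}
\item[(a)] every matrix obtained from $\bar A$ by changing its singular values and keeping its singular vectors;
\item[(b)] the rank-constrained least squares estimator, for every rank;
\item[(c)] the nuclear norm penalized least squares estimator, for every penalty level.
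\end{itemize}
\end{proposition}

Family (a) contains the estimators \texttt{T-LSE} and \texttt{R-LSE} of \citet{zheng}, and every refinement of their thresholds. Family (b) contains the estimator \texttt{RSC} of \citet{bunea}.

{\bf On the need for isotropic noise.} The existence of a locally optimal estimator is not automatic. It fails when the design and the noise covariance are both arbitrary.

\begin{proposition}\label{prop:imp}
Let $m=p=2$. For every $C\ge1$, there are a design and a known positive definite covariance of $\eta_t$ for which no estimator $\hat A$ has the following property: for all $A$ and $\varepsilon$, if some algorithm is $(\varepsilon,1/4)$-PAC on $\cC(A,C\varepsilon)$, then $\PP_A(\|\hat A-A\|_\F\le C\varepsilon)\ge3/4$.
\end{proposition}

\section{CONCLUSION}

For $p\lesssim m$, the accuracy with which an individual matrix can be learned is governed by $\Err(A,\rho)$, up to universal constants. One estimator reaches this accuracy at every matrix. Prior knowledge of the rank, the approximate spectrum and the approximate location of the matrix is therefore worth only a constant factor.

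Several questions remain. We do not know whether the factor $\Lambda$ in Theorem~\ref{thm:main}(i) is needed for wide matrices. Our analysis uses Gaussian noise of known variance and $\delta\ge e^{-2m}$, and we have not tried to make the constants small. It does not cover system identification, where the covariates depend on the noise.

\appendix

\section{Proofs of results presented in Section \ref{sec:lb}}\label{app:lb}

\subsection{Tools}

\begin{lemma}\label{lem:prior}
Let $\mathcal K$ be a convex set of matrices containing $0$. Let $\Delta$ be a centered Gaussian matrix with $\PP(\Delta\in\mathcal K)\ge7/8$, whose covariance, as a random vector, is dominated by that of $G\Omega^{1/2}$. If an algorithm is $(\varepsilon,1/4)$-PAC on $\{B+M:M\in\mathcal K,\ \|M\|_\F\le13\varepsilon\}$, then $\EE\|\Delta\|_\F^2<19\varepsilon^2$.
\end{lemma}

\begin{proof}
Otherwise, scale $\Delta$ down so that $\EE\|\Delta\|_\F^2=19\varepsilon^2$. The hypotheses are preserved. Give the unknown matrix the prior law of $B+\Delta$. By Markov's inequality, it lies in the PAC set with probability at least $7/8-19/169>3/4$. So the algorithm has error at most $\varepsilon$ with probability at least $9/16$.

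Let $\Gamma_0\preceq\Gamma_1$ be the prior and noise covariances. The posterior is Gaussian with covariance
\[
\Gamma=\Gamma_0-\Gamma_0(\Gamma_0+\Gamma_1)^{-1}\Gamma_0\succeq\Gamma_0/2,
\]
so $\Tr\,\Gamma\ge9.5\,\varepsilon^2$. Among balls of a given radius, a Gaussian law gives most mass to the one centered at its mean \citep{anderson55}. With $\zeta\sim\mathcal N(0,\Gamma)$, the success probability is therefore at most
\[
\PP(\|\zeta\|\le\varepsilon)\le\sqrt e\;\EE\,e^{-\|\zeta\|^2/(2\varepsilon^2)}=\sqrt e\,\det(I+\Gamma/\varepsilon^2)^{-1/2}\le\sqrt{e/10.5}<9/16 .
\]
This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:profile}
Let $M$ have independent centered Gaussian entries with variances $\nu_{ij}\le1/(i\vee j)$. Suppose every row sum and column sum of $(\nu_{ij})$ is at most $2$. Then $\EE\|M\|_2\le C_*$ for a universal constant $C_*\ge1$.
\end{lemma}

\begin{proof}
For a symmetric matrix with independent centered Gaussian entries on and above the diagonal, the expected operator norm is at most a universal multiple of the expected largest Euclidean norm of a row \citep[Theorem 1.1]{lvhy}. Apply this to the symmetric dilation of $M$. The norm of the $i$-th row, or the $i$-th column, of $M$ has mean at most $\sqrt2$. By Gaussian concentration, it exceeds $\sqrt2+t$ with probability at most $e^{-it^2/2}$. Sum over $i$ and integrate over $t\ge1$.
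\end{proof}

\subsection{Proof of Lemma \ref{lem:lower}}

{\bf 1) The term $\Psi$.} Let $K=(I+\frac1mB\Omega^{-1}B^\top)^{-1/2}$, and let $G'$ be an $m\times m$ standard Gaussian matrix. Put $L=\frac{\gamma}{16\sqrt m}G'K$ and $\Delta=LB$. Since $\EE\|G'\|_2\le2\sqrt m$ and $\|K\|_2\le1$, we have $\PP(\|L\|_2\le\gamma)\ge7/8$. The rows of $\Delta$ are independent with covariance $\frac{\gamma^2}{256m}B^\top K^2B$. This is dominated by $\Omega$, because $\|KB\Omega^{-1/2}\|_2^2\le m$. Finally $\EE\|\Delta\|_\F^2=\gamma^2\Psi(B)/256$. Lemma~\ref{lem:prior} gives (i).

{\bf 2) The terms $\phi_j$.} Let $B=\sum_{i\le r}s_iu_iv_i^\top$ be a singular value decomposition with $r=\mathrm{rank}(B)$, and let $V=[v_1\cdots v_r]$. Call $(\nu_{ij})_{i\le r,\,j\le p}$ \emph{admissible} if it satisfies the conditions of Lemma~\ref{lem:profile} and $s_i^2\nu_{ij}\le\omega_j$. For the corresponding matrix $M$, take $R=\frac{\gamma}{8C_*}VM$. Then $\PP(\|R\|_2\le\gamma)\ge7/8$ and
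\[
BR=\frac{\gamma}{8C_*}\sum_{i,j}s_iM_{ij}\,u_ie_j^\top .
\]
The matrices $u_ie_j^\top$ are orthonormal eigenvectors of the noise covariance, with eigenvalues $\omega_j$. So Lemma~\ref{lem:prior} applies and yields
\begin{equation}\label{eq:adm}
\gamma^2\sum_{i,j}s_i^2\nu_{ij}\lesssim\varepsilon^2 .
\end{equation}
For $j\le r$, let $\alpha_j=\max_{i\ge j}(s_i^2\wedge i\omega_j)$, attained at $i=i(j)\le r$. Then $\phi_j(B)\le\alpha_j+(s_j^2\wedge T_j)$, while $\phi_j(B)=0$ for $j>r$. We use two profiles, which are zero where not specified.

First, let $\nu_{ij}=\alpha_j/(i(j)\,s_i^2)$ for $j\le r$ and $i(j)/2<i\le i(j)$. Then $s_i^2\nu_{ij}\le\omega_j$ and $\nu_{ij}\le1/i(j)\le1/(i\vee j)$. Column sums are at most $1$. Row $i$ has nonzero entries only for $j<2i$, each at most $1/i$, so row sums are at most $2$. The profile is admissible, and \eqref{eq:adm} gives $\gamma^2\sum_j\alpha_j\lesssim\varepsilon^2$.

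Second, let $\nu_{ij}=\omega_j/\big(s_i^2\vee(i\omega_i+T_i)\big)$ for $j>i$. Since $i\omega_i+T_i\ge j\omega_j$, we have $\nu_{ij}\le1/j$. All row and column sums are at most $1$, so the profile is admissible. If $T_i\ge i\omega_i$, then $\sum_js_i^2\nu_{ij}\ge\frac12(s_i^2\wedge T_i)$. Otherwise $s_i^2\wedge T_i\le\alpha_i$. Together the two profiles give $\gamma^2\sum_j\phi_j(B)\lesssim\varepsilon^2$.

{\bf 3) The term $\xi$.} Fix $j\in[p]$ with $\gamma^2\sum_{i\le j}s_i^2\ge9\varepsilon^2$. Take $R=\gamma'\sum_{i\le j\wedge r}v_ie_i^\top$, with $\gamma'\le\gamma$ chosen so that $\|BR\|_\F=3\varepsilon$. The Kullback--Leibler divergence between the laws of the data under $B$ and $B+BR$ is $\frac12\|BR\,\Omega^{-1/2}\|_\F^2\le9\varepsilon^2/(2\omega_j)$. The algorithm distinguishes these two matrices with both error probabilities at most $\delta$. By data processing, the divergence is at least $(1-2\delta)\log\frac{1-\delta}{\delta}\ge\ell/3$. Hence $\ell\omega_j\le14\varepsilon^2$. It follows that $\gamma^2\xi(B)\le14\varepsilon^2$, which completes the proof of (ii). \qed

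\section{Proofs of results presented in Section \ref{sec:den}}\label{app:den}

From now on we use Weyl's inequality $s_{a+b-1}(M+M')\le s_a(M)+s_b(M')$ and Mirsky's inequality $\sum_i(s_i(M)-s_i(M'))^2\le\|M-M'\|_\F^2$; see \citet{bhatia}.

\subsection{Proof of Lemma \ref{lem:pilot}}

We have $Y^\top Y\preceq2B^\top B+2Z^\top Z\preceq2B^\top B+H$. By monotonicity of eigenvalues, the $i$-th eigenvalue of $S$ is at most $2s_i^2(B)$. Also $Y^\top Y\preceq S+H$, so
\[
Y(H)^\top Y(H)\preceq S(S+H)^{-1}S\preceq S .
\]
This proves the first claim. Similarly, $M:=Y-Y(H)=Y(S+H)^{-1}H$ satisfies $M^\top M\preceq H(S+H)^{-1}H\preceq H$. As $W=M-Z$, we get $W^\top W\preceq2M^\top M+2Z^\top Z\preceq3H$. \qed

\subsection{Proof of Lemma \ref{lem:exchange}}

Write $s_i=s_i(B)$, and let $u_1,\dots,u_m$ be an orthonormal basis of left singular vectors of $B$. Split the singular value decomposition as $B=B_{\cI}+B_{\cI^c}$ according to the indices. Then
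\[
N=QB_{\cI^c}+E',\qquad E':=QB_{\cI}-E .
\]
The matrix $E'$ has rank at most $q$, and $s_{2a-1}(E')\le3s_{i_a}$ for $a\in[q]$ by Weyl's inequality.

Split an orthonormal basis of left singular vectors of $E'$ into those of odd and those of even index. One of the two resulting projectors, call it $Q_0$, satisfies $\|N\|_\F^2\le2\|Q_0N\|_\F^2$. The matrix $E'':=Q_0E'/3$ has rank at most $q$, and $s_a(E'')\le s_{2a-1}(E')/3\le s_{i_a}$ for $a\in[q]$.

Choose an orthogonal matrix $O$ that maps the column space of $E''$ into $\mathrm{span}(u_i:i\in\cI)$, and set $B_0:=B_{\cI^c}+OE''$. The two summands have orthogonal column spaces, so
\[
B_0^\top B_0=B_{\cI^c}^\top B_{\cI^c}+E''^\top E'' .
\]
For every $x$, it follows that $\|Q_0Nx\|^2\le(\|B_{\cI^c}x\|+3\|E''x\|)^2\le10\|B_0x\|^2$. Moreover $\|B_0-B\|_\F\le\|B_{\cI}\|_\F+\|E''\|_\F\le2\|B_{\cI}\|_\F$.

Finally, fix $i$ and let $a=|\cI\cap[i-1]|$. Then $s_{a+1}(E'')\le s_i$ and $s_{i-a}(B_{\cI^c})\le s_i$. Weyl's inequality, applied to the last display, gives $s_i^2(B_0)\le2s_i^2$. \qed

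\section{Proofs of results presented in Section \ref{sec:plse}}\label{app:plse}

Write $A':=AP$, $W:=A'-\tilde A$ and $\Phi:=\Phi(A)$. Note that $s_i(A')\le s_i(A)$. Since $T_m\le T_i$ for $i\le m$, we also have
\begin{equation}\label{eq:floor}
\sum_i\big(s_i^2(A)\wedge T_m\big)\le\Phi .
\end{equation}
We first collect the probabilistic estimates. The rest of the proof is deterministic.

\subsection{Concentration}

\begin{lemma}\label{lem:event}
There is a universal constant $C_2$ such that, with probability at least $1-\delta$:
\begin{itemize}
\item[(a)] $\|A-A'\|_\F\le C_2\sqrt\Phi$;
\item[(b)] $\tilde s_i\le\sqrt2\,s_i(A')$ for all $i$, and $W^\top W\preceq3H$; in particular $\Phi(\tilde A)\le2\Phi$;
\item[(c)] $\sum_j\|\Pi_{k_j}Z_3e_j\|^2\lesssim\Phi$.
\end{itemize}
\end{lemma}

\begin{proof}
For a fixed matrix $M$, we have $\EE\|GM\|_2\le\|M\|_\F+\sqrt m\|M\|_2$ \citep{gordon}. Since $\log(3/\delta)\le3.1m$, Gaussian concentration gives
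\begin{equation}\label{eq:gordon}
\|GM\|_2\le\|M\|_\F+3.5\sqrt m\,\|M\|_2\qquad\text{with probability at least }1-\delta/3 .
\end{equation}

(a) By construction $Y_1(I-P)=0$, so $A-A'=-Z_1(I-P)$. Its operator norm is at most that of the columns of $Z_1$ in large groups. These columns satisfy $\sum\omega_j\le T_m$. Each of them also satisfies $m\omega_j\le2T_m$, because its group has more than $m$ elements whose variances differ by a factor of at most $2$. By \eqref{eq:gordon}, $\|A-A'\|_2\lesssim\sqrt{T_m}$. Since $s_i(A(I-P))\le s_i(A)$, the claim follows from \eqref{eq:floor}.

(b) Condition on $Y_1$. Checking group by group gives $P\Omega P\preceq2\Omega$. There are at most $1+\log_2\kappa$ groups, so $\mathrm{rank}(P)\le m\Lambda$. Put $H_0=H/338$ and $M=\Omega^{1/2}PH_0^{-1/2}$. Then $\|M\|_2^2\le2/m$. Since $H_0^{-1}\preceq(m\Lambda\Omega)^{-1}+(m\Omega+T_mI)^{-1}$,
\[
\|M\|_\F^2=\Tr(P\Omega PH_0^{-1})\le\frac{2\,\mathrm{rank}(P)}{m\Lambda}+2\sum_j\frac{\omega_j}{m\omega_j+T_m}\le2+4 .
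\]
In the last sum, the indices $j\le m$ and the indices $j>m$ each contribute at most $1$. By \eqref{eq:gordon},
\[
\|Z_2PH_0^{-1/2}\|_2\le\sqrt3\,(\sqrt6+3.5\sqrt2)<13 .
\]
Thus $2(Z_2P)^\top(Z_2P)\preceq H$, and Lemma~\ref{lem:pilot} applies to $Y_2P=A'+Z_2P$.

(c) Condition on $(Y_1,Y_2)$. The sum is zero if $J=p$. Otherwise it is distributed as $3\sum_{j>J}\omega_j\chi^2_{k_j}$ with independent terms. By the weighted chi-square bound of \citet[Lemma 1]{laurent}, with probability at least $1-\delta/3$ it is at most
\[
6\sum_jk_j\omega_j+9\,\omega_{J+1}\log(3/\delta).
\]
We have $\log(3/\delta)\le2\ell$, and the maximality of $J$ gives $\ell\omega_{J+1}\le\xi(\tilde A)$.

If $k_j\ge j$, taking $i=k_j$ in the definition of $\phi_j$ gives $k_j\omega_j\le\phi_j(\tilde A)$. The other columns contribute
\[
\sum_{j:\,k_j<j}k_j\omega_j=\sum_{i\ge1}\ \sum_{j:\,i\le k_j<j}\omega_j .
\]
Fix $i$ for which the inner sum is not empty, and let $k\ge i$ be the least $k_j$ occurring in it. All its indices $j$ exceed $k$, so it is at most $T_k$. Now $T_k\le T_i$ and $T_k<\tilde s_k^2\le\tilde s_i^2$, so $T_k\le\phi_i(\tilde A)$. Hence $\sum_jk_j\omega_j\le2\Phi(\tilde A)$, and (c) follows from (b).
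\end{proof}

We work on this event for the rest of the appendix.

\subsection{Reduction of the bias to one projector}

Let $\mathcal F_i:=\mathrm{span}(\tilde u_i,\dots,\tilde u_m)$. Say that a projector $Q$ is \emph{subordinate} to $\cI=\{i_1<\dots<i_q\}\subset[m]$ if it has rank $q$ and its range meets $\mathcal F_{i_a}$ in dimension at least $q-a+1$ for every $a\in[q]$. Since $\|\tilde A^\top w\|\le\tilde s_i\|w\|$ on $\mathcal F_i$, the Courant--Fischer theorem then gives
\begin{equation}\label{eq:sub}
s_a(Q\tilde A)\le\tilde s_{i_a}\qquad(a\in[q]).
\end{equation}

\begin{lemma}\label{lem:pivot}
There are a set $\cI\subset[m]$ and a projector $Q$ subordinate to $\cI$ such that
\[
\sum_{i\in\cI}\tilde s_i^2\le4\Phi\qquad\text{and}\qquad\|\hat A-A\|_\F\lesssim\|QA'\|_\F+\sqrt\Phi .
\]
\end{lemma}

\begin{proof}
Let $b_j:=(I-\Pi_{k_j})A'e_j$, and let $Q$ be the projector onto the span of $b_1,\dots,b_p$. We have $\|b_j\|^2=\langle b_j,A'e_j\rangle=\langle b_j,QA'e_j\rangle$, so $\|b_j\|\le\|QA'e_j\|$. Since
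\[
(\hat A-A)e_j=\Pi_{k_j}Z_3e_j-(I-\Pi_{k_j})(A-A')e_j-b_j ,
\]
the error bound follows from Lemma~\ref{lem:event}(a) and (c).

Consider the $m\times p$ matrix with entries $\tilde u_i^\top b_j$. Let $\cI=\{i_1<\dots<i_q\}$ index the rows that are not in the span of the preceding rows. Then $q=\mathrm{rank}(Q)$. The rows before $i_a$ have rank $a-1$, so the range of $Q$ meets $\mathcal F_{i_a}$ in dimension $q-a+1$. Thus $Q$ is subordinate to $\cI$.

The rows in $\cI$ contain a nonsingular $q\times q$ submatrix. A nonzero term of its determinant gives an injection $i\mapsto j(i)$ on $\cI$ with $\tilde u_i^\top b_{j(i)}\ne0$. This forces $i>k_{j(i)}$. Put $h(i)=i\wedge j(i)$, and note that $h$ takes each value at most twice.
\begin{itemize}
\item If $j(i)\le J$, then $h(i)\le J$ and $\tilde s_i^2\le\tilde s_{h(i)}^2$.
\item If $j(i)>J$, then $\tilde s_i^2\le i\omega_{j(i)}+T_i\le i\omega_{h(i)}+T_i$, so $\tilde s_i^2\le\phi_{h(i)}(\tilde A)$.
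\end{itemize}
The definition of $J$ gives $\sum_{h\le J}\tilde s_h^2\le\xi(\tilde A)$. Therefore $\sum_{i\in\cI}\tilde s_i^2\le2\Phi(\tilde A)\le4\Phi$.
\end{proof}

Fix this $\cI$ and this $Q$.

\subsection{Proof of Theorem \ref{thm:upper}(i)}

Set $C_0:=2(372+C_2)$, and assume $\Lambda\,\Err(A,C_0\varepsilon)\le\varepsilon^2$. In particular $\Phi\le\varepsilon^2$ and $\sum_{i\in\cI}\tilde s_i^2\le4\varepsilon^2$. By Lemma~\ref{lem:pivot}, it suffices to show that $\|QA'\|_\F\le93\varepsilon$. For $\cI'\subset\cI$, put
\[
\theta(\cI'):=\Big(\sum_{i\in\cI'}s_i^2(A')\Big)^{1/2}.
\]
Steps 1 and 2 give the result when $\theta(\cI)$ is small. This is not automatic, because the pilot may greatly underestimate the singular values of $A'$. Steps 3 and 4 show that such an underestimate would itself produce a hard matrix near $A$.

\medskip
{\bf Step 1.} \emph{Suppose that $\|B_0-A'\|_\F\le372\varepsilon$ and $s_i(B_0)\le2s_i(A')$ for all $i$. If $N^\top N\preceq10B_0^\top B_0$ and $N^\top N\preceq3H$, then $\|N\|_\F\le64\varepsilon$.}

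Let $B$ have the singular vectors of $B_0$ and the singular values of $A$. Mirsky's inequality gives $\|B-B_0\|_\F\le\|A-B_0\|_\F\le(372+C_2)\varepsilon$. So $B\in\cS(A,C_0\varepsilon)$, and $\Lambda\Psi(B)\le\varepsilon^2$. We have $B_0^\top B_0\preceq4B^\top B$ and $3H\preceq2028\,\Lambda m\Omega$. By \eqref{eq:witness}, $\|N\|_\F^2\le4056\,\Lambda\Psi(B)\le(64\varepsilon)^2$.

\medskip
{\bf Step 2.} \emph{If $\cI'\subset\cI$ satisfies $\theta(\cI')\le186\varepsilon$ and $Q'$ is subordinate to $\cI'$, then $\|Q'A'\|_\F<93\varepsilon$.}

Write $Q'A'=N+E$ with $N=Q'W$ and $E=Q'\tilde A$. By \eqref{eq:sub} and Lemma~\ref{lem:event}(b), Lemma~\ref{lem:exchange} applies to $A'$, $\cI'$ and $Q'$. The resulting matrices $B_0$ and $Q_0N$ satisfy the hypotheses of Step 1. Hence $\|N\|_\F\le64\sqrt2\,\varepsilon$. Also $\|E\|_\F\le2\varepsilon$ by \eqref{eq:sub}, and $64\sqrt2+2<93$.

\medskip
{\bf Step 3.} \emph{Every $i\in\cI$ satisfies $s_i(A')\le93\varepsilon$.}

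Suppose not. By a dimension count, the span of the first $i$ left singular vectors of $A'$ contains a unit vector $w\in\mathcal F_i$. Then $\|w^\top A'\|\ge s_i(A')$ and $\|w^\top\tilde A\|\le\tilde s_i\le2\varepsilon$. Moreover $w=A'x$ for some $x$ with $\|x\|\le1/s_i(A')$. Set
\[
B_0:=A'-ww^\top\tilde A=A'(I-xw^\top\tilde A).
\]
We have $\|B_0-A'\|_\F\le2\varepsilon$. Since $\|xw^\top\tilde A\|_2\le1$, each singular value of $B_0$ is at most twice that of $A'$. Step 1 applies to $N:=w^\top B_0=w^\top W$. It gives $s_i(A')\le\|w^\top W\|+\|w^\top\tilde A\|\le66\varepsilon$, a contradiction.

\medskip
{\bf Step 4.} \emph{We have $\theta(\cI)\le93\varepsilon$.}

Suppose not. Adding the elements of $\cI$ one at a time and using Step 3, we find a subset $\cI'=\{i'_1<\dots<i'_{q'}\}$ with $93\varepsilon<\theta(\cI')\le186\varepsilon$.

We use Wielandt's minimax principle \citep[Theorem III.3.5]{bhatia}. It states that for a symmetric $m\times m$ matrix $M$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$, and any decreasing chain of subspaces of dimensions $m-i'_a+1$, there are orthonormal vectors $w_a$, the $a$-th lying in the $a$-th subspace, with $\sum_aw_a^\top Mw_a\ge\sum_a\lambda_{i'_a}$.

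Apply it to $M=A'A'^\top$ and the chain $(\mathcal F_{i'_a})_a$. The projector $Q'$ onto the span of the $w_a$ is subordinate to $\cI'$, and $\|Q'A'\|_\F\ge\theta(\cI')>93\varepsilon$. This contradicts Step 2.

\medskip
By Step 4, Step 2 applies to $\cI$ and $Q$, and gives $\|QA'\|_\F<93\varepsilon$. \qed

\subsection{Proof of Theorem \ref{thm:upper}(ii) and (iii)}

We have $W^\top W\preceq3H\preceq1014\,(m\Omega+T_mI)$. Write $W=W_1+W_2$, where
\[
W_1:=W\,m\Omega\,(m\Omega+T_mI)^{-1},\qquad W_2:=W\,T_m(m\Omega+T_mI)^{-1}.
\]
Then $W_1^\top W_1\preceq1014\,m\Omega$ and $\|W_2\|_2^2\le1014\,T_m$. Also $s_{2i-1}(W_2)\le s_{2i-1}(A'-\tilde A)\le3s_i(A)$. By \eqref{eq:floor}, $\|W_2\|_\F^2\lesssim\Phi$.

Put $F:=QA$, $N:=QW_1$ and $E:=Q(A-A')+Q\tilde A+QW_2$. Lemmas \ref{lem:event} and \ref{lem:pivot}, together with \eqref{eq:sub}, give
\[
F=N+E,\qquad N^\top N\preceq1014\,m\Omega,\qquad\|E\|_\F^2\lesssim\Phi,\qquad\|\hat A-A\|_\F^2\lesssim\|F\|_\F^2+\Phi .
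\]
Part (ii) follows from the identity $F=QA(I-R)+NR+ER$, valid for every $R$.

For (iii), let $Q_+$ be the projector onto the eigenvectors of $\gamma^2FF^\top-EE^\top$ with nonnegative eigenvalues. Then
\[
\|(I-Q_+)F\|_\F\le\|E\|_\F/\gamma,\qquad Q_+EE^\top Q_+\preceq\gamma^2Q_+FF^\top Q_+ .
\]
An inequality $M_1M_1^\top\preceq M_2M_2^\top$ implies that $M_1=M_2K$ for a contraction $K$ \citep{douglas}. Hence $Q_+E=-Q_+FR$ for some $R$ with $\|R\|_2\le\gamma$. The matrix $B=A(I+R)$ satisfies $Q_+QB=Q_+F-Q_+E=Q_+N$. By \eqref{eq:witness}, $\|Q_+N\|_\F^2\lesssim\Psi(B)$. Finally,
\[
\|F\|_\F\le\|Q_+N\|_\F+\|E\|_\F+\|E\|_\F/\gamma ,
\]
which proves (iii). \qed

\section{Proofs of results presented in Section \ref{sec:neg}}\label{app:neg}

\subsection{Proof of Proposition \ref{prop:sep}}

The nonzero singular values of $A$ are $\sqrt{2d}$ and $d-2$ distinct numbers in $[1,2)$. Let $\tau\le d^{-2}$. Then $\phi_1\le4$, $\phi_j\le d\tau$ for $j\ge2$, and $\xi\le\ell$, so $\Phi(A)\le5+\ell$. Take $R=I+(e_2-e_1)e_1^\top$. It satisfies $A(I-R)=0$, $\|R\|_2^2=2$ and $m\|\Omega^{1/2}R\|_\F^2=d^2\tau\le1$. Theorem~\ref{thm:upper}(ii) gives the claim on \PLSE.

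Let $g=Ge_1$. For large $d$, with probability at least $0.99$,
\[
|g_1|\le3,\qquad\|g\|\le2\sqrt d,\qquad\sum_{j\ge2}g_j^2\ge\frac d2,\qquad\sum_{3\le j\le d/2}g_j^2\ge\frac d4 .
\]
Fix such a $G$ and let $\tau\to0$, so that $\bar A\to A+ge_1^\top$. By Fatou's lemma, it suffices to show that the least squared error in each family has lower limit $\gtrsim d$.

(a) For every $B$ in this family, $B\bar A^\top$ is symmetric. Hence
\[
2\|\bar A\|_2\,\|B-A\|_\F\ge\|A\bar A^\top-\bar AA^\top\|_\F\longrightarrow\sqrt d\,\|e_1g^\top-ge_1^\top\|_\F\ge d .
\]
The claim follows because $\|\bar A\|_2\le4\sqrt d$ for small $\tau$.

(b) The estimator of rank $k$ projects the columns of $\bar A$ onto the top $k$ eigenvectors of $\bar A\Omega^{-1}\bar A^\top$. If $k<d/2$, its squared error is at least $d/2-1$ by the Eckart--Young theorem. For the other ranks, note that
\[
\tau\bar A\Omega^{-1}\bar A^\top\longrightarrow d\,e_1e_1^\top+\sum_{j\ge3}(2-j/d)^2e_je_j^\top .
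\]
The limit has simple eigenvalues, with eigenvectors $e_1,e_3,\dots,e_d,e_2$ in decreasing order. So for $k\ge d/2$, the squared error in the first column has limit at least $\sum_{3\le j\le d/2}g_j^2\ge d/4$.

(c) The estimator $B$ minimizes $\frac12\|(\bar A-B)\Omega^{-1/2}\|_\F^2+\mu\sum_is_i(B)$ for some $\mu\ge0$. Suppose that $\|B-A\|_\F\le c\sqrt d$ for a small constant $c$. Then $B\neq0$; let $(u,v)$ be its top singular pair. The optimality condition is $(\bar A-B)\Omega^{-1}=\mu\Gamma$, where the subgradient $\Gamma$ satisfies $\|\Gamma\|_2\le1$ and $u^\top\Gamma=v^\top$. For $z=(\bar A-B)e_1=\mu\Gamma e_1$, this gives
\[
|u^\top z|=\mu|v_1|\ge|v_1|\,\|z\| .
\]
We have $\|z-g\|\le c\sqrt d$. The gap below the top singular value of $A$ is of order $\sqrt d$. By the $\sin\Theta$ theorem of \citet{wedin}, $u$ and $v$ are therefore within $O(c)$ of $e_1$ and $(e_1+e_2)/\sqrt2$, up to sign. So the left side is at most $3+O(c\sqrt d)$, while the right side is at least $(1/2-O(c))\sqrt d$. This is impossible for $c$ small and $d$ large. \qed

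\subsection{Proof of Proposition \ref{prop:imp}}

Choose the noise covariance and the design so that $\bar A=A+DGD$ with $D=\diag(t,t^{-2})$. As $t\to\infty$, the variance of entry $(1,1)$ tends to infinity and the other three variances tend to zero. Put $M=3C+1$ and
\[
A_x=\begin{pmatrix}x&1\\1&1/M\end{pmatrix}.
\]
Every $B\in\cC(A_0,3C)$ has $\|B\|_\F\le\frac32\sqrt3<3$. So the algorithm that returns $0$ is $(3,1/4)$-PAC on this set.

The matrix $A_M$ has rank one. Let $\varepsilon=1/(2CM)$. Every $B$ in the bounded set $\cC(A_M,C\varepsilon)$ has rank one and $B_{22}\ge1/(2M)$, so $B_{11}=B_{12}B_{21}/B_{22}$. Replacing $\bar A_{11}$ by $\bar A_{12}\bar A_{21}/\bar A_{22}$ therefore gives an $(\varepsilon,1/4)$-PAC algorithm on this set when $t$ is large.

An estimator with the stated property would be within $3C$ of $A_0$ with probability at least $3/4$ under $A_0$. It would also be within $1/(2M)$ of $A_M$ with probability at least $3/4$ under $A_M$. These events are disjoint because $\|A_M-A_0\|_\F=3C+1$. So the total variation distance between the two laws of the data would be at least $1/2$. But $A_0$ and $A_M$ differ only in entry $(1,1)$, and this distance tends to zero as $t\to\infty$. \qed

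\end{document}
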